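# Learning forces without learning diffusion: optimal rates in rough media

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous medium, the physical force on a Brownian particle is its drift minus the divergence of the diffusion tensor. We show that this difference can be learned under assumptions too weak to learn either term. We consider exact positions recorded at a fixed, sufficiently small frame interval in a periodic domain. The force, with the mobility absorbed, lies in a known finite basis of smooth fields. The diffusion tensor is unknown and only assumed to be bounded above and below. For bases containing a pair of shear modes, the minimax squared error on the force after a time $\tau$ is of order $\tau^{-2/3}$ in two dimensions and $\tau^{-4/7}$ in three. In the same setting, the minimax error on the projection of the drift onto any nonconstant smooth field does not tend to zero. We also find the optimal rate for Hölder continuous diffusion tensors: in dimension $d=2,3$, the usual $1/\tau$ law holds exactly when the Hölder exponent is at least $d/4$. The estimator rests on a reciprocity relation in which the diffusion tensor cancels. The lower bound comes from an undetectable random texture that displaces the apparent force field.

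---

Colloids near walls, receptors in membranes and tracers in the cytoplasm all diffuse at rates that depend on their position. Their mean displacement then contains a contribution from the variation of the diffusion tensor, even when no force acts [1]. This spurious drift is large enough to distort force measurements [2]. It is particularly hard to remove when the medium varies over distances shorter than the displacement between two frames.

Frishman and Ronceray [3] introduced Stochastic Force Inference, which fits a force field with $N_b$ parameters. For a known constant diffusion tensor, its relative squared error is about $N_b/2I$, where the information $I$ grows linearly with the duration $\tau$ of the trajectory. For inhomogeneous diffusion, they fit the drift and the diffusion tensor separately, and then differentiate the latter. They describe this as the only route known to them. In their appendix on inhomogeneous diffusion, they point out that it gives no error estimate for the physical force without regularity assumptions. Later methods also use an estimated diffusivity gradient [4] or a smooth fit of the diffusion tensor [5].

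Here we determine how well the physical force can be learned when the medium has little or no regularity. We first derive a relation that eliminates the diffusion tensor (Sec. I) and turn it into an estimator (Sec. II). We then construct media which show that, in two and three dimensions and for bases containing shear modes, no estimator has a better rate (Sec. III). The same construction shows that the drift is strictly harder to learn than the force.

We work on the torus $\mathbb R^d/\mathbb Z^d$ with the model of Ref. [3], in the Itô convention:

$$
dx=\Phi(x)\,dt+\sqrt{2D(x)}\,dW,\qquad \Phi=F+\nabla\cdot D. \tag{1}
$$

As in that work, the mobility is absorbed into the physical force $F$. The generator

$$
Lu=\nabla\cdot(D\nabla u)+F\cdot\nabla u \tag{2}
$$

defines the process even when $D$ is only measurable.

Fix $\Lambda>1$ and $M>0$. Let $\mathcal D_0$ be the set of measurable symmetric tensor fields with eigenvalues in $[\Lambda^{-1},\Lambda]$. For $0<s<1$, let $\mathcal D_s$ be the subset on which $|D(x)-D(y)|\le\Lambda|x-y|^s$. The force is $F=\sum_{\alpha=1}^{N_b}\theta_\alpha b_\alpha$ with $|\theta|\le M$, where the $b_\alpha$ are known smooth vector fields, orthonormal in $L^2$.

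The data are the positions $X_i=x(i\Delta t)$, $0\le i\le n$, along a steady-state trajectory of duration $\tau=n\Delta t$. The best error that an estimator can guarantee is

$$
\mathcal E_s(\tau)=\inf_{\hat F}\ \sup_{D\in\mathcal D_s,\ |\theta|\le M}\mathbb E\|\hat F-F\|^2 .
$$

Unmarked norms and the bracket $\langle\cdot,\cdot\rangle$ refer to $L^2$ with Lebesgue measure. The interval $\Delta t$ is fixed, and all bounds are for large $\tau$. The positive constants $c$ and $C$ may depend on $d,s,\Lambda,M,\Delta t$ and the basis.

## I. A reciprocity relation for the physical force

The first term of Eq. (2) is symmetric with respect to Lebesgue measure, whatever $D$ is. For $u,w$ in the domain of $L$, we therefore have

$$
\langle w,Lu\rangle-\langle u,Lw\rangle=\int F\cdot(w\nabla u-u\nabla w)\,dx=\langle u,T_Fw\rangle, \tag{3}
$$

where $T_Fw=-2F\cdot\nabla w-(\nabla\cdot F)w$. This is a linear equation for $\theta$ in which $D$ does not appear. Green identities are used in a similar way in the reciprocity gap method for inverse problems [6].

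The test functions cannot be chosen in advance, because in a rough medium $L$ cannot be applied to an arbitrary smooth function. We take them from the slow relaxation modes of the process itself. On these modes, $L$ is the logarithm of the transition operator $K=e^{\Delta tL}$ divided by $\Delta t$, and $K$ can be estimated from pairs of frames. There is thus no discretization bias. Appendix B shows that the modes below a fixed relaxation rate determine $\theta$, uniformly over $\mathcal D_0$.

## II. Force inference without diffusion inference

**Theorem 1.** *There is $\Delta t_0>0$, depending only on $d,\Lambda,M$ and the basis, such that the following hold for each fixed $\Delta t\le\Delta t_0$.*

*(a) If $d\le3$ and $0\le s<1$, then*

$$
\mathcal E_s(\tau)\le C\left(\tau^{-1}+\tau^{-\frac{4+8s}{d+4+4s}}\right).
$$

*(b) If $d\ge4$, then $\mathcal E_0(\tau)\le C(\log\tau/\tau)^{2/d}$.*

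*(c) The bound in (b) also holds for $d=2,3$ if the span of the basis contains no nonzero divergence-free field.*

Some restriction on $\Delta t$ is necessary. With $D=\mathrm{Id}$, the two constant forces $\pm e_1/(2\Delta t)$ produce identically distributed frames.

The estimator uses three separate portions of the trajectory. The first gives a coarse estimate of $K$ and of its slow modes. Each of the other two gives a finer estimate of the same modes. We insert one fine estimate for $u$ and the other for $w$ in Eq. (3), so that their noises are not correlated, and solve for $\theta$ by least squares.

The rate in (a) results from a balance. Cutting off the modes at wavenumber $N$ biases Eq. (3) by $N^{-1-2s}$, while the product of the two noises contributes $N^{1+d/2}/n$. Appendix C gives the construction and the proof.

## III. Media that displace a force field

We now show that this balance is unavoidable. Divide the torus into cubes $Q_j$ of side $h$ and centre $y_j$. Let $\chi$ be a smooth vector field of zero mean, compactly supported in $(-\frac12,\frac12)^d$. For signs $\sigma_j$ and an amplitude $\eta=\eta_0h^s$, define

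$$
\xi(y)=h\eta\sum_j\sigma_j\,\chi\!\left(\frac{y-y_j}{h}\right),\qquad \Theta(y)=y+\xi(y),\qquad D^\sigma=J\,(\nabla\Theta)^{-1}(\nabla\Theta)^{-\mathsf T}, \tag{4}
$$

where $J=\det\nabla\Theta$. This is the change-of-variables construction used in cloaking [7]. The tensor $D^\sigma$ is smooth, and it belongs to $\mathcal D_s$ when $\eta_0$ is small.

Choose $\chi=(\partial_2^2\psi_0)e_1+(\partial_2\psi_0)e_2$ for a nonzero smooth bump $\psi_0$, and put

$$
\gamma=\int\chi_1\partial_2\chi_2>0,\qquad \delta=\gamma h\eta^2,\qquad f(x_1)=M\sin 2\pi x_1 .
$$

We compare two systems:

$$
D=\mathrm{Id},\quad F^0=f(x_1)e_2\qquad\text{and}\qquad D=D^\sigma,\quad F^1=f(x_1+\delta)e_2 . \tag{5}
$$

The texture has two effects. The first is even in the signs and resembles a Stokes drift: it moves the apparent shear profile by $\delta$, so that $F^1$ looks like $F^0$. The second is odd in the signs. It leaves a ripple of size $h\eta$ on the transition density, which cannot be detected when the signs are random and $n^2h^d(h\eta)^4$ is small. Choosing $h$ at this threshold gives the following result (Appendices D and E).

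**Theorem 2.** *Let $d\in\{2,3\}$ and $0\le s<1$. Suppose that the span of the basis contains $\sin(2\pi x_1)e_2$ and $\cos(2\pi x_1)e_2$. Then, for each fixed $\Delta t>0$,*

$$
\mathcal E_s(\tau)\ge c\left(\tau^{-1}+\tau^{-\frac{4+8s}{d+4+4s}}\right).
$$

*The bound persists when the supremum is restricted to smooth $D\in\mathcal D_s$. If $s=0$ and $\Lambda$ exceeds a constant depending on $d$, it persists for smooth isotropic $D$.*

For such a basis and $\Delta t\le\Delta t_0$, Theorems 1 and 2 match up to constants:

| Dimension | Optimal squared error at $s=0$ | Range of the $1/\tau$ law |
|---|---|---|
| $d=2$ | $\tau^{-2/3}$ | $s\ge1/2$ |
| $d=3$ | $\tau^{-4/7}$ | $s\ge3/4$ |

The information $I$ of Ref. [3] is of order $\tau$ in both systems (5). An error bar of order $N_b/I$ therefore cannot hold uniformly over unknown media with $s<d/4$, for any method. By Theorem 1(c), the power-law loss in two dimensions is due entirely to divergence-free forces.

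The same textures limit inference of the drift more severely.

**Theorem 3.** *Let $d\in\{2,3\}$, $0\le s<1$ and $\Delta t>0$. Suppose that $F=0$ is known, so that $\Phi=\nabla\cdot D$. For every nonconstant smooth vector field $\phi$ there is $c>0$ such that every estimator $\hat m$ satisfies*

$$
\sup_{D\in\mathcal D_s\ \mathrm{smooth}}\mathbb E\Big(\hat m-\int\Phi\cdot\phi\,dx\Big)^2\ge c\,\tau^{-\frac{8s}{d+4+4s}} .
$$

The steady state is uniform here, so this integral is a drift projection in the sense of Ref. [3]. For every $s<1$, its error decays more slowly than that of the force. At $s=0$ it does not decay at all. Adding separate uniform error bounds for $\Phi$ and $\nabla\cdot D$ can thus never give the optimal bound for $F$.

## IV. Discussion

Under the assumptions above, the physical force admits an error guarantee that needs no regularity of the medium. To our knowledge, no uniform rate was previously known when $D$ is unknown and merely bounded and elliptic.

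The closest statistical results concern more regular coefficients. Gobet, Hoffmann and Reiß [8] obtained optimal nonparametric rates at a fixed frame interval in one dimension. Nickl [9] proved consistency and rates for a smooth scalar diffusivity in higher dimensions, and Hoffmann and Ray [10] obtained optimal rates for it at high frequency. Pavliotis and Stuart [11] showed how fine periodic structure biases standard estimators, and how subsampling recovers the homogenized coefficients. Here the medium is arbitrary, with no separation of scales, and is never estimated.

Several ingredients are borrowed. Estimating a generator through eigenfunctions follows Refs. [8,12], and the gain from applying $K$ once more is Sloan's iteration [13]. Sample splitting, random-sign lower bounds and thresholds at $d/4$ are familiar from the estimation of quadratic functionals [14,15]. Our exponent is that of a quadratic functional with one derivative, for a function of smoothness $1+s$. The new steps are the uniform reduction of force inference to such a functional, and the construction of media that make this reduction sharp.

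The results have limits. We prove no matching lower bound outside $d=2,3$, and we treat neither measurement noise nor the joint limit $\Delta t\to0$. The threshold $\Delta t_0$ and the tuning of the estimator come from a compactness argument and are not explicit. The least favourable medium depends on $\tau$, as is usual in minimax bounds. Finally, smoothness is assumed for $F$ with the mobility included, as for a tracer carried by a smooth flow. A smooth mechanical force acting through a rough mobility is a different model.

### Material and methods

All results are analytical. The proofs are in the Appendix, together with statements of the classical results they use.

---

# Appendix

## Appendix A: Regularity and compactness of the dynamics

Put $a=1+s$. Let $\mathcal H=H^1$ if $s=0$, and $\mathcal H=C^{1,s}$ otherwise. The following classical facts hold uniformly over $D\in\mathcal D_s$ and $|\theta|\le M$.

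**(P1)** For each $t>0$, the kernel $p_t$ of $e^{tL}$ is bounded above and below by positive constants. It is Hölder continuous, with an exponent $\nu>0$ independent of $t$ [16,17]. We write $p=p_{\Delta t}\ge c_*$. In particular, the chain $(X_i)$ mixes geometrically.

**(P2)** The operators $K$ and $K^*$ are bounded from $L^2$ to $\mathcal H$. For $s=0$, this follows from analyticity of the semigroup of a sectorial form. For $s>0$, it is the Schauder estimate in divergence form [17], which also shows that $p(x,\cdot)$ is uniformly Lipschitz.

Let $T$ denote the identity or one of the antisymmetric operators $T_\alpha=T_{b_\alpha}$. Then

$$
|\langle u,Tw\rangle|\le C\min\{\|u\|\,\|w\|_{H^1},\ \|u\|_{H^1}\|w\|\}. \tag{A1}
$$

Let $\pi=\pi_N$ project onto Fourier modes with $|k|_\infty\le N$, and put $\pi^\perp=1-\pi$. If $\|u\|_{\mathcal H}\le1$, Jackson's inequality gives

$$
\|\pi^\perp u\|\le CN^{-a},\qquad \|\pi^\perp u\|_{H^1}+\|\pi^\perp Tu\|\le CN^{-s},\qquad \|\pi u\|_{H^2}\le CN^{1-s}. \tag{A2}
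$$

The last bound follows from the first by summing over dyadic frequency shells.

We also use compactness under G-convergence [18]. Every sequence in $\mathcal D_0$ has a subsequence $D_k$ and a G-limit $D\in\mathcal D_0$ with the following property. If $u_k\rightharpoonup u$ in $H^1$ and $\nabla\cdot(D_k\nabla u_k)$ converges in $H^{-1}$, then $D_k\nabla u_k\rightharpoonup D\nabla u$ in $L^2$.

**Lemma 1.** *If $D_k$ G-converges to $D$ and $\theta_k\to\theta$, then $L_k\to L$ in the norm-resolvent sense, and $\|e^{tL_k}-e^{tL}\|\to0$ for each $t>0$.*

*Proof.* Choose $\mu$ so large that the forms of $\mu-L_k$ are uniformly coercive. Let $v_k\rightharpoonup v$ in $L^2$, and put $u_k=(\mu-L_k)^{-1}v_k$. Along a subsequence, $u_k\rightharpoonup u$ in $H^1$. Then

$$
\nabla\cdot(D_k\nabla u_k)=\mu u_k-F_k\cdot\nabla u_k-v_k
$$

converges weakly in $L^2$, and hence strongly in $H^{-1}$. Passing to the limit gives $u=(\mu-L)^{-1}v$. By Rellich's theorem, the whole sequence $u_k$ converges to this limit in $L^2$.

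Since $v_k$ was an arbitrary weakly convergent sequence and $(\mu-L)^{-1}$ is compact, the resolvents converge in norm. The forms are uniformly sectorial, so the semigroups are integrals of the resolvents over a common contour. Dominated convergence finishes the proof. ∎

Thus the set $\mathcal M$ of generators with $D\in\mathcal D_0$ and $|\theta|\le M$ is compact, and so is the set of their transition operators.

## Appendix B: Slow modes determine the force

Let $V_R(L)$ be the finite-dimensional span of the generalized eigenfunctions of $L$ with $\operatorname{Re}\lambda>-R$. All eigenvalues have $\operatorname{Re}\lambda\le0$, since the semigroup is Markov. A normalized eigenfunction with $\operatorname{Re}\lambda\ge-R$ satisfies

$$
\Lambda^{-1}\|\nabla u\|^2\le R+\|F\|_\infty\|\nabla u\|,\qquad |\operatorname{Im}\lambda|\le\|F\|_\infty\|\nabla u\| .
$$

Hence $|\operatorname{Im}\lambda|\le Y(R)$ for a positive increasing function $Y$, uniformly over $\mathcal M$.

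Say that a subspace $V\subset H^1$ *separates* if the only field $b$ in the span of the basis with $\langle u,T_bw\rangle=0$ for all $u,w\in V$ is $b=0$.

**Lemma 2.** *There is $R_*$ such that $V_{R_*}(L)$ separates for every $L\in\mathcal M$.*

*Proof.* We use Keldysh's theorem [19]. Let $H$ be injective, self-adjoint and in some Schatten class, and let $S$ be compact with $1+S$ invertible. Then the generalized eigenvectors of $(1+S)H$ span a dense subspace.

Equip $H^1$ with the inner product $[u,w]=\int(\nabla\bar w\cdot D\nabla u+\bar wu)$. Define $H$ and $W$ by

$$
[Hu,w]=\int\bar wu,\qquad [Wu,w]=\int\bar w\,F\cdot\nabla u .
$$

The operator $H$ is positive and injective, and its $k$th eigenvalue is $O(k^{-2/d})$ by the min–max principle. The operator $W$ is compact. Since $1$ is not an eigenvalue of $L$, the operator $1-W$ is invertible, and $(1-L)^{-1}=(1-W)^{-1}H$. Therefore $\bigcup_RV_R(L)$ is dense in $H^1$.

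If the form of $T_b$ vanishes on this union, then $T_b=0$. Applying $T_b$ to the constant function gives $\nabla\cdot b=0$. Then $b\cdot\nabla w=0$ for all $w$, so $b=0$. The basis is finite, so $V_R(L)$ separates for some finite $R$.

Suppose that no uniform $R_*$ exists. By compactness, there are $L_k\to L$ and $R_k\to\infty$ such that $V_{R_k}(L_k)$ does not separate. Choose $R$ such that $V_R(L)$ separates and no eigenvalue of $L$ has real part $-R$. The Riesz projections $\Pi_k$ onto $V_R(L_k)$ converge in norm to that of $L$, and $L_k\Pi_k$ stays bounded. For $u\in V_R(L)$, the functions $\Pi_ku$ thus converge to $u$ in $L^2$ and stay bounded in $H^1$. By (A1),

$$
\langle\Pi_ku,T_\alpha\Pi_kw\rangle\to\langle u,T_\alpha w\rangle\qquad\text{for }u,w\in V_R(L).
$$

Separation is a full-rank condition on finitely many such numbers. So $V_R(L_k)$ separates for large $k$, a contradiction. ∎

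Set $\Delta t_0=1/Y(R_*+1)$ and fix $\Delta t\le\Delta t_0$. A *chart* consists of a transition operator $K_q$, a radius $r_q>0$, a contour $\Gamma_q$, and finitely many real trigonometric polynomials $v_k$. For an operator $A$ near $K_q$, define

$$
g_k(A)=\oint_{\Gamma_q}\frac{(z-A)^{-1}v_k}{z}\,\frac{dz}{2\pi\mathrm i},\qquad
g_k'(A)=\oint_{\Gamma_q}\frac{\operatorname{Log}z}{\Delta t}\,\frac{(z-A)^{-1}v_k}{z}\,\frac{dz}{2\pi\mathrm i}. \tag{B1}
$$

**Lemma 3.** *There are finitely many charts whose balls $\|K-K_q\|<r_q$ cover all transition operators from $\mathcal M$, with the following properties.*

*(i) If $\|A-K_q\|\le4r_q$, then $\|(z-A)^{-1}\|\le C$ on $\Gamma_q$.*

*(ii) If $L\in\mathcal M$ and $\|K-K_q\|\le3r_q$, then $u_k=Kg_k(K)$ satisfies $Lu_k=Kg'_k(K)$. The matrix $B_{kl,\alpha}=\langle u_k,T_\alpha u_l\rangle$ satisfies $|B\vartheta|\ge c|\vartheta|$ for all $\vartheta$.*

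*Proof.* Given $L_q\in\mathcal M$, choose $R\in[R_*,R_*+1]$ so that $K_q$ has no spectrum on $|z|=e^{-R\Delta t}$. Let $\Gamma_q$ bound the region

$$
e^{-R\Delta t}<|z|<2,\qquad|\arg z|<\pi/2 .
$$

Eigenvalues with $\operatorname{Re}\lambda\ge-R$ have $|\operatorname{Im}\lambda|\,\Delta t\le1$. Hence $\Gamma_q$ avoids the spectrum of $K_q$, which gives (i) for small $r_q$.

For the same reason, the Riesz projection $\Pi$ of a nearby $K$ over $\Gamma_q$ has range $V_R(L)$, and $\operatorname{Log}K=\Delta t\,L$ on that range. Thus $u_k=\Pi v_k$ and $Lu_k=Kg_k'(K)$.

Choose the $v_k$ so that the $u_k$ span $V_R(L_q)$ when $K=K_q$. By Lemma 2, $B$ is then injective at $K_q$. By (P2) and (A1), it changes by $O(r_q)$ in the ball, which gives (ii) for small $r_q$. Compactness provides a finite subcover. ∎

## Appendix C: The estimator and its error

### 1. Estimating the transition operator

Consider a block $X_0,\dots,X_{n'+1}$ with $n'=\lfloor n/6\rfloor$, and let $\mathcal F_i$ be its natural filtration. Divide the torus into cubes $A_j$ of side $\ell$, where $\ell^d\sim C_1\log n/n$ and $C_1$ is a large constant. In this appendix, a bar denotes averaging over these cubes.

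Put $m=\lfloor c_*n'\ell^d/2\rfloor$. Let $w_{ij}$ be the indicator that $X_1,\dots,X_{i-1}$ have visited $A_j$ fewer than $m$ times. For a trigonometric polynomial $\varphi$, define

$$
\check K\varphi=\sum_j\mathbf 1_{A_j}\,\frac1m\sum_{i=1}^{n'}w_{ij}\mathbf 1_{A_j}(X_i)\,\varphi(X_{i+1}).
$$

Using only the first $m$ visits gives each cube its Lebesgue weight, without estimating the steady-state density.

Let $\kappa=1$ if $s=0$ and $\kappa=2$ otherwise. Call $N$ *admissible* if $\ell^2\le N^{-2-s}$.

**Lemma 4.** *There are random linear maps $\beta$ and $\zeta$ such that $\check K=K+\beta+\zeta$ with probability at least $1-n^{-2}$. For deterministic $\psi$ and $\varphi$,*

$$
|\langle\psi,\beta\varphi\rangle|\le C\big(\ell^\kappa\|\psi\|+\ell^2\|\nabla\psi\|\big)\|\varphi\|, \tag{C1}
$$

$$
\mathbb E|\langle\psi,\zeta\varphi\rangle|^2\le Cn^{-1}\|\psi\|^2\|\varphi\|^2 . \tag{C2}
$$

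*Bound (C1) holds for every trajectory. For admissible $N$, we have $\|\pi\beta\varphi\|\le CN^{-a}\|\varphi\|$ and, with probability at least $1-n^{-2}$,*

$$
\|\pi\zeta\pi\|\le C\sqrt{N^d\log n/n}. \tag{C3}
$$

*Proof.* The number of visits to each cube dominates a binomial variable with parameters $n'$ and $c_*\ell^d$. By Chernoff's bound, all cubes receive at least $m$ visits with probability at least $1-n^{-2}$, provided $C_1$ is large.

Write $u=K\varphi$ and $Z_{ij}=w_{ij}\mathbf 1_{A_j}(X_i)[\varphi(X_{i+1})-\bar u(X_i)]$. Define

$$
\zeta\varphi=\frac1m\sum_{i,j}\mathbf 1_{A_j}\big(Z_{ij}-\mathbb E[Z_{ij}|\mathcal F_{i-1}]\big),\qquad
\beta\varphi=\bar u-u+\frac1m\sum_{i,j}\mathbf 1_{A_j}\mathbb E[Z_{ij}|\mathcal F_{i-1}].
$$

The decomposition holds whenever all cubes receive $m$ visits.

For (C1), Poincaré's inequality and (P2) give

$$
|\langle\psi,\bar u-u\rangle|=|\langle\psi-\bar\psi,u-\bar u\rangle|\le C\ell^2\|\nabla\psi\|\|\varphi\| .
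$$

Moreover,

$$
\mathbb E[Z_{ij}|\mathcal F_{i-1}]=w_{ij}\int_{A_j}p(X_{i-1},y)\,(u-\bar u)(y)\,dy .
$$

We may subtract a constant from $p$ in this integral, and $p(x,\cdot)$ oscillates by at most $C\ell^{\kappa-1}$ on $A_j$. Since $n'/m\le C\ell^{-d}$, the last term of $\beta\varphi$ has norm at most $C\ell^{\kappa-1}\|u-\bar u\|\le C\ell^\kappa\|\varphi\|$. This proves (C1). The bound on $\pi\beta$ follows because $\ell^\kappa+N\ell^2\le2N^{-a}$.

For (C2), write

$$
\langle\psi,\zeta\varphi\rangle=\frac{\ell^d}{m}\sum_i\big(Z_i-\mathbb E[Z_i|\mathcal F_{i-1}]\big),\qquad Z_i=\bar\psi(X_i)\sum_jZ_{ij}.
$$

The even terms and the odd terms each form a martingale. As $p$ is bounded, $\mathbb E[|Z_i|^2|\mathcal F_{i-1}]\le C\|\psi\|^2\|\varphi\|^2$. Together with $\ell^d/m\le C/n$, this gives (C2).

For (C3), let $\mathbf e(x)$ be the vector of the $\mathcal N=(2N+1)^d$ real orthonormal Fourier modes, so that $|\mathbf e(x)|^2=\mathcal N$. The matrix version of $Z_i$ is either zero or

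$$
\bar{\mathbf e}(X_i)\,\big[\mathbf e(X_{i+1})-\overline{K\mathbf e}(X_i)\big]^{\mathsf T}.
$$

Both vectors have length at most $2\sqrt{\mathcal N}$ and conditional second-moment matrix at most $C\,\mathrm{Id}$. Each martingale therefore has increments of norm at most $b=4\mathcal N$, and both of its predictable quadratic variations have norm at most $v=Cn\mathcal N$. By the matrix Freedman inequality [20], its norm exceeds $t$ with probability at most $2\mathcal N\exp[-t^2/(2v+2bt/3)]$. Take $t=C\sqrt{n\mathcal N\log n}$, and note that $\mathcal N\log n\le Cn$ for admissible $N$. ∎

### 2. Definition of the estimator

Take three blocks separated by gaps of $n'$ frames, and form $\check K^{(0)},\check K^{(1)},\check K^{(2)}$. Set

$$
N_0=\big\lfloor(n/\log n)^{1/(2a+d)}\big\rfloor,\qquad N=\big\lfloor n^{2/(d+4a)}\big\rfloor .
$$

Both are admissible for $d\le3$ and large $n$. For parts (b) and (c) of Theorem 1, take $s=0$ and $N=1/\ell$ instead; both cutoffs are again admissible.

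Let $\hat K=\pi_{N_0}\check K^{(0)}\pi_{N_0}$. Select the first chart with $\|\hat K-K_q\|\le2r_q$, and output zero if there is none. By Eq. (3) and Lemma 3, the true parameter solves

$$
B\theta=y,\qquad y_{kl}=\langle u_l,Lu_k\rangle-\langle u_k,Lu_l\rangle .
$$

Every entry of $B$ and $y$ is built from terms $\langle Kg,TKg_*\rangle$, where $g$ and $g_*$ are among the functions (B1) evaluated at $K$. Let $\hat g$ and $\hat g_*$ be the same functions evaluated at $\hat K$; they are real trigonometric polynomials. Estimate each term by

$$
\big\langle\pi_N\check K^{(1)}\hat g,\ T\pi_N\check K^{(2)}\hat g_*\big\rangle . \tag{C4}
$$

This defines $\hat B$ and $\hat y$. Finally, let $\hat\theta$ minimize $|\hat B\vartheta-\hat y|$ over $|\vartheta|\le M$.

### 3. Proof of Theorem 1

The loss is bounded, so events of probability $O(n^{-2})$ can be discarded. By (P1), the joint law of the blocks is within $Ce^{-cn}$ in total variation of that of independent blocks. We therefore treat them as independent.

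Put $\epsilon=N_0^{-a}$ and $E=\hat K-K$. By (P2), (A2) and Lemma 4, $\|E\|\le C\epsilon$ outside a negligible event depending only on block 0. A chart is then selected, and it satisfies $\|K-K_q\|\le3r_q$. The charts with this property form a finite deterministic set, so it suffices to bound the error in each of them. Lemma 3(ii) and the minimizing property of $\hat\theta$ give

$$
c|\hat\theta-\theta|\le2|\hat y-y|+4M\|\hat B-B\| .
$$

It remains to bound the error of (C4).

*Error from block 0.* In this step $\pi=\pi_{N_0}$. For $z\in\Gamma_q$, put $\mathcal R=(z-K)^{-1}$, $\hat{\mathcal R}=(z-\hat K)^{-1}$ and $\varphi=\mathcal Rv_k$. The function $\varphi=z^{-1}(v_k+K\varphi)$ is deterministic and bounded in $\mathcal H$. The resolvent identity gives

$$
K(\hat{\mathcal R}-\mathcal R)v_k=\mathcal RKE\varphi+K\mathcal RE\hat{\mathcal R}E\varphi .
$$

The last term is $O(\epsilon^2)$. In the first,

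$$
KE\varphi=-K\pi^\perp K\pi\varphi-K^2\pi^\perp\varphi+K\pi\beta\pi\varphi+K\pi\zeta\pi\varphi .
$$

Since $\|K\pi^\perp\|=\|\pi^\perp K^*\|\le C\epsilon$, the first two terms are $O(\epsilon^2)$. The third is $O(\ell^\kappa)$ by (C1), because $\pi K^*$ is bounded into $H^1$. The fourth has mean squared norm at most $C\|K\|_{\rm HS}^2/n\le C/n$, by (C2) summed over an orthonormal basis.

Integrating over $\Gamma_q$ shows that $\|K\hat g-Kg\|$ has mean square $O(\epsilon^4+\ell^{2\kappa}+n^{-1})$ on the good event. The functions $\tilde u=K\hat g$ and $\tilde w=K\hat g_*$ are bounded in $\mathcal H$. By (A1), the same mean-square bound holds for $\langle\tilde u,T\tilde w\rangle-\langle Kg,TKg_*\rangle$.

*Error from blocks 1 and 2.* Now $\pi=\pi_N$, and we condition on block 0. Insert $\check K^{(i)}=K+\beta^{(i)}+\zeta^{(i)}$ into (C4). There are five kinds of terms.

1. The main term satisfies
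$$
\langle\tilde u,T\tilde w\rangle-\langle\pi\tilde u,T\pi\tilde w\rangle=\langle\pi^\perp\tilde u,T\tilde w\rangle+\langle T^*\tilde u,\pi^\perp\tilde w\rangle-\langle\pi^\perp\tilde u,T\pi^\perp\tilde w\rangle,
$$
which is $O(N^{-1-2s})$ by (A2).
2. A term with one $\beta$ and no $\zeta$ is bounded by (C1), with $\psi=\pi T\pi\tilde w$ or $\psi=\pi T^*\pi\tilde u$. It is $O(\ell^\kappa+\ell^2N^{1-s})=O(N^{-1-2s})$.
3. The term with two $\beta$'s is $O(N\cdot N^{-2a})=O(N^{-1-2s})$.
4. In a term with exactly one $\zeta$, the other factor is independent of it and bounded in $H^1$. By (C2), the mean square is $O(1/n)$.
5. By (C2) applied twice, the term with two $\zeta$'s has mean square at most $Cn^{-1}N^2\,\mathbb E\|\pi\zeta^{(2)}\hat g_*\|^2\le CN^{d+2}/n^2$.

Admissibility gives $\ell^\kappa\le N^{-1-2s}$. Altogether,

$$
\mathbb E|\hat\theta-\theta|^2\le C\left[\frac1n+N^{-2-4s}+\frac{N^{d+2}}{n^2}+\Big(\frac{\log n}{n}\Big)^{\frac{4a}{2a+d}}\right]. \tag{C5}
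$$

For (a), the two middle terms are of order $n^{-(8a-4)/(4a+d)}$, which is the stated power. The last term is smaller, because $4a/(2a+d)>(8a-4)/(4a+d)$ is equivalent to $a(d-2)<d$.

For (b), we have $N=1/\ell$ and $\ell^4\ge\ell^d\ge1/n$, so every term of (C5) is $O(\ell^2)$.

For (c), use Eq. (3) with $w=1$, which reads $\langle1,Lu\rangle=-\langle u,\nabla\cdot F\rangle$. By hypothesis, the divergence is injective on the span of the basis. Lemmas 2 and 3 therefore hold, with the same proofs, when $w$ is fixed to $1$ in the definition of separation. The second factor in (C4) is now known exactly, so term 5 is absent. The remaining terms of (C5) are $O(\ell^2)$ for $d\ge2$. ∎

## Appendix D: The transition density in a textured medium

We treat two settings together. The *shear setting* is Eq. (5), with $\sigma_j=\pm1$. In the *force-free setting*, $f=0$, the zero-mean field $\chi$ is arbitrary, and $\sigma_j\in\{-1,0,1\}$. Constants are uniform in $\sigma$, in $h$ and in small $\eta_0$.

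For small $\eta_0$, the map $\Theta$ is a uniformly bi-Lipschitz diffeomorphism that preserves each $Q_j$. We have $|D^\sigma-\mathrm{Id}|\le C\eta$ and $|\nabla D^\sigma|\le C\eta/h$, so $D^\sigma\in\mathcal D_s$.

From now on, $p_t$ and $p_t^\sigma$ denote the kernels of the homogeneous and textured systems. The forces are divergence-free. Both kernels are thus doubly stochastic, both steady states are uniform, and replacing $f$ by $-f$ transposes both kernels.

**Lemma 5.** *With $\omega=\eta h^{15/8}$,*

$$
\sup_{y,y'}\big|p^\sigma_{\Delta t}(y,y')-p_{\Delta t}(\Theta y,\Theta y')\big|\le C\omega .
$$

*Proof. Step 1: change of variables.* Equation (4) gives $\nabla\cdot(D^\sigma\nabla(U\circ\Theta))=J\,(\nabla^2U)\circ\Theta$, where $\nabla^2$ is the Laplacian. In the coordinate $x=\Theta(y)$, the textured generator is therefore $\rho^{-1}\mathcal A$, with

$$
\mathcal A=\nabla^2+\tilde F\cdot\nabla,\qquad \rho\circ\Theta=\frac1J,\qquad\tilde F\circ\Theta=\frac{(\nabla\Theta)F^1}{J}.
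$$

Its kernel with respect to $\rho\,dx$ is $\tilde p_t(x,x')=p_t^\sigma(\Theta^{-1}x,\Theta^{-1}x')$. Writing $f^1=f(\cdot+\delta)$, we have

$$
\int\rho\psi\,dx=\int\psi\circ\Theta\,dy,\qquad\int\tilde F\cdot\phi\,dx=\int f^1(e_2+\partial_2\xi)\cdot(\phi\circ\Theta)\,dy. \tag{D1}
$$

For $\phi=\nabla\psi$, the second integral is $\int f^1\partial_2(\psi\circ\Theta)=0$, so $\tilde F$ is divergence-free. Also, $|\rho-1|+|\tilde F-F^0|\le C\eta$.

*Step 2: weak closeness of the coefficients.* We claim that

$$
\Big|\int(\rho-1)\psi\Big|\le Ch^2\eta\|\psi\|_{W^{2,1}},\qquad\Big|\int(\tilde F-F^0)\cdot\phi\Big|\le Ch^2\eta\|\phi\|_{W^{2,1}}. \tag{D2}
$$

The maps $y\mapsto y+t\xi(y)$, $0\le t\le1$, are uniformly bi-Lipschitz. Taylor's formula thus gives $\psi\circ\Theta=\psi+\xi\cdot\nabla\psi$, up to an $L^1$ error of at most $Ch^2\eta^2\|\psi\|_{W^{2,1}}$. If $g$ has zero mean on every $Q_j$, Poincaré's inequality gives

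$$
\Big|\int g\psi\Big|\le Ch\|g\|_\infty\|\nabla\psi\|_{L^1}. \tag{D3}
$$

Applying (D3) to the components of $\xi$ proves the first claim.

For the second, expand (D1) in the same way. The terms linear in $\xi$ are

$$
\int f^1\xi\cdot\nabla\phi_2\qquad\text{and}\qquad\int f^1\partial_2\xi\cdot\phi=-\int f^1\xi\cdot\partial_2\phi .
$$

Both are within the allowed error by (D3). The quadratic term is $\sum_{k,l}\int f^1\,\xi_k\,\partial_2\xi_l\,\partial_k\phi_l$. In the shear setting, the mean of $\xi_k\partial_2\xi_l$ on each cube is $\delta$ for $(k,l)=(1,2)$, $-\delta$ for $(2,1)$, and zero otherwise. By (D3), we may replace it by this mean. What remains is

$$
\int f^1\phi_2+\delta\int f^1(\partial_1\phi_2-\partial_2\phi_1)=\int\big(f^1-\delta\,\partial_1f^1\big)\phi_2=\int f\phi_2+O(\delta^2\|\phi\|_{L^1}).
$$

This proves (D2). In the force-free setting, the second claim is trivial.

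*Step 3: smooth initial data.* Let $U$ solve $\partial_tU=\nabla^2U+F^0\cdot\nabla U$ with $\|U_0\|_{C^6}\le1$. Then $U$ stays bounded in $C^6$ on $[0,\Delta t]$. Consider the residual

$$
r=(\mathcal A-\rho\,\partial_t)U=(\tilde F-F^0)\cdot\nabla U-(\rho-1)\partial_tU .
$$

It satisfies $\|r\|_\infty\le C\eta$ and, by (D2), $|\langle r,\psi\rangle|\le Ch^2\eta\|\psi\|_{W^{2,1}}$. The same holds for $\partial_tr$.

Since $\tilde F$ is divergence-free, $(1-\mathcal A)^{-1}$ and its adjoint are contractions on every $L^q$. Since $\tilde F$ is bounded, the Calderón–Zygmund estimate for the Laplacian shows that they map $L^q$ to $W^{2,q}$ with uniform bounds, for each $1<q<\infty$. Put $v=(1-\mathcal A)^{-1}r$. Directly and by duality,

$$
\|v\|_{W^{2,q}}\le C\eta,\qquad\|v\|_{L^q}\le Ch^2\eta .
$$

With $q=8d$, the Gagliardo–Nirenberg inequality gives $\|v\|_\infty\le C\eta h^{2-d/q}=C\omega$. The same bound holds for $\partial_tv$. Now

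$$
(\mathcal A-\rho\,\partial_t)(U+v)=v-\rho\,\partial_tv=O(\omega),
$$

so the maximum principle yields $\|e^{t\rho^{-1}\mathcal A}U_0-U(t)\|_\infty\le C\omega$.

Let $k_t=\tilde p_t-p_t$. The kernel $p_t$ is smooth, so the last bound and (D2) give, for $0<t\le\Delta t$,

$$
\Big|\int k_t(x,z)\,U_0(z)\,\rho(z)\,dz\Big|\le C_t\,\omega\,\|U_0\|_{C^6}. \tag{D4}
$$

Replacing $f$ by $-f$ gives the same estimate for $k_t(z,x)$.

*Step 4: a pointwise bound.* In (D4), take $U_0$ to be a nonnegative bump of radius $\varrho$ and unit mass. Hölder continuity (P1) gives $\|k_t\|_\infty\le C_t(\varrho^\nu+\omega\varrho^{-6-d})$. Optimizing $\varrho$ yields $\|k_t\|_\infty\le C_t\omega^{c_0}$, where $c_0=\nu/(\nu+6+d)$ does not depend on $t$.

Next, expand the Chapman–Kolmogorov equation

$$
\tilde p_{2t}(x,x')=\int(p_t+k_t)(x,z)\,(p_t+k_t)(z,x')\,\rho(z)\,dz .
$$

The term with two factors $p_t$ is $p_{2t}+O(\omega)$ by (D2). The mixed terms are $O(\omega)$ by (D4). Hence

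$$
\|k_{2t}\|_\infty\le C_t\,\omega+\|k_t\|_\infty^2 .
$$

Choose an integer $j$ with $2^jc_0\ge1$, start from $t=2^{-j}\Delta t$, and apply this inequality $j$ times. ∎

## Appendix E: Lower bounds

### 1. Random textures cannot be detected

Let $d\le3$ and $h=1/\lceil n^{2/(d+4+4s)}\rceil$. Draw independent uniform signs on a fixed set of cubes, and set $\sigma_j=0$ elsewhere. In the shear setting, all cubes are used. Let $\mathbb P^0$ and $\mathbb P^\sigma$ be the laws of the data in the homogeneous and textured systems.

**Lemma 6.** *If $\eta_0$ is a small enough constant, then $\mathrm{TV}(\mathbb E_\sigma\mathbb P^\sigma,\mathbb P^0)\le1/2$ for large $n$.*

*Proof.* Put $\varepsilon=h\eta$ and $p=p_{\Delta t}$. Our choice of $h$ gives

$$
n^2h^d\varepsilon^4\le\eta_0^4,\qquad n\varepsilon^4\le n\omega^2\le h^{7/4-d/2}\to0 . \tag{E1}
$$

Define

$$
q^\sigma(y,y')=p(y,y')+\xi(y)\cdot\overline{\nabla_yp}+\xi(y')\cdot\overline{\nabla_{y'}p},
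$$

where the bar averages over the product of cubes containing $(y,y')$. This kernel is bounded below for small $h$. It is doubly stochastic, because $p$ is and $\xi$ has zero mean on each cube. By Lemma 5 and Taylor's formula, $|p_{\Delta t}^\sigma-q^\sigma|\le C\omega$. The law $\mathbb Q^\sigma$ of the stationary chain with kernel $q^\sigma$ therefore satisfies

$$
\mathrm{KL}(\mathbb P^\sigma\|\mathbb Q^\sigma)\le n\iint\frac{(p_{\Delta t}^\sigma-q^\sigma)^2}{q^\sigma}\le Cn\omega^2\to0 .
$$

By Pinsker's inequality, it suffices to compare $\mathbb E_\sigma\mathbb Q^\sigma$ with $\mathbb P^0$.

For independent $\sigma$ and $\sigma'$, let $S$ be the operator with kernel $q^\sigma q^{\sigma'}/p$. Then

$$
1+\chi^2(\mathbb E_\sigma\mathbb Q^\sigma\|\mathbb P^0)=\mathbb E_{\sigma,\sigma'}\langle1,S^n1\rangle .
$$

Write $S=S_0+S_1$, with kernels $q^\sigma+q^{\sigma'}-p$ and $(q^\sigma-p)(q^{\sigma'}-p)/p$. The first is doubly stochastic and bounded below. The second is $O(\varepsilon^2)$.

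Put $\mu=\langle1,S_11\rangle$ and $\psi=\sum_{k\ge0}S_0^k(S_11-\mu)$. The series converges geometrically, $\|\psi\|_\infty\le C\varepsilon^2$, and $\psi-S_0\psi=S_11-\mu$. Consequently,

$$
S(1+\psi)=1+\psi+\mu+S_1\psi\le(1+\mu+C\varepsilon^4)(1+\psi).
$$

As $S$ preserves positivity, iteration gives

$$
\langle1,S^n1\rangle\le(1+C\varepsilon^2)\exp(n\mu+Cn\varepsilon^4).
$$

The difference $q^\sigma-p$ is linear in $\sigma$, so $\mu=\sigma^{\mathsf T}G\sigma'$ for a Gram matrix $G$. For any real vector $t$,

$$
t^{\mathsf T}Gt=\iint\frac{(q^t-p)^2}{p}\le C\varepsilon^2h^d|t|^2 .
$$

Hence $\|G\|\le C\varepsilon^2h^d$. Since $|\sigma'|^2\le h^{-d}$,

$$
\mathbb E_\sigma e^{n\mu}\le\exp\big(\tfrac12n^2|G\sigma'|^2\big)\le\exp(Cn^2h^d\varepsilon^4).
$$

By (E1), the $\chi^2$ divergence is at most $e^{C\eta_0^4}-1+o(1)$, which proves the lemma. ∎

We use Le Cam's two-point argument in the following form. Suppose that a parameter differs by at least $\mathsf d$ between $\mathbb P^0$ and every $\mathbb P^\sigma$. Any estimator defines a test, according to whether it falls within $\mathsf d/2$ of the value under $\mathbb P^0$. By Lemma 6, this test errs with probability at least $1/4$ under one of the laws. The worst-case mean squared error is thus at least $\mathsf d^2/16$.

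### 2. Proof of Theorem 2

In the shear setting, both forces are admissible and

$$
\|F^1-F^0\|\ge c\delta=c\gamma\eta_0^2h^{1+2s}.
$$

Le Cam's argument gives the second term of the bound.

For the term $\tau^{-1}$, take $D=\mathrm{Id}$ and compare $F=0$ with $F=\tau^{-1/2}\sin(2\pi x_1)e_2$. Both have a uniform steady state. By Girsanov's formula, the relative entropy of the continuous trajectories is $\tau\|F\|^2/4=1/8$, which is the information of Ref. [3]. Sampling can only decrease it, and Pinsker's inequality and the two-point argument conclude. All the tensors used are smooth.

For isotropic media, we use the theorem of Marino and Spagnolo [21]. There is $\Lambda_d$ such that every symmetric tensor field with eigenvalues in $[1/2,2]$ is a G-limit of scalar fields with values in $[\Lambda_d^{-1},\Lambda_d]$. G-convergence is local, so this applies on the torus. The scalar fields can be taken smooth by mollification, since almost everywhere convergence implies G-convergence.

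By Lemma 1, the operators $e^{\Delta tL_k/2}$ along such a sequence converge in norm. By (P1), they are bounded in Hilbert–Schmidt norm. Their squares thus converge in Hilbert–Schmidt norm, so the transition densities converge in $L^2$. For fixed $n$, each $\mathbb P^\sigma$ is therefore a total-variation limit of laws with the same force $F^1$ and a smooth isotropic tensor. Le Cam's argument applies to these approximations. ∎

### 3. Proof of Theorem 3

A periodic vector field with zero symmetric gradient is constant. Hence, after changing the sign of $\phi$ if necessary, there are a unit vector $e$ and a ball on which $e\cdot(\nabla\phi)e\ge c$. Use the force-free setting with $\chi=\chi_0e$, where $\chi_0\ne0$ is a scalar function of zero mean. Put random signs on the cubes contained in the ball.

From Eq. (4), $\nabla\Theta_k\cdot D^\sigma\nabla\Theta_l=J\delta_{kl}$ and $\nabla\cdot(D^\sigma\nabla\Theta_k)=0$. Write $y_k=\Theta_k-\xi_k$ and integrate $D^\sigma_{kl}=\nabla y_k\cdot D^\sigma\nabla y_l$ over a cube. The cross terms vanish by integration by parts, and $\int_{Q_j}J=h^d$. Thus

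$$
\int_{Q_j}(D^\sigma_{kl}-\delta_{kl})=\int_{Q_j}\nabla\xi_k\cdot D^\sigma\nabla\xi_l .
$$

On every textured cube, and for either sign, the mean of $D^\sigma-\mathrm{Id}$ is therefore $e\otimes e$ times a number that is at least $c\eta^2$. Replacing $\nabla\phi$ by its value at the centre of each cube gives

$$
-\int\Phi\cdot\phi=\int(D^\sigma-\mathrm{Id}):\nabla\phi\ \ge\ c\eta^2-Ch\eta .
$$

Since $s<1$, we have $h=o(\eta)$, so the right-hand side is at least $c\eta^2/2$ for large $n$. Under $\mathbb P^0$ the projection is zero. Le Cam's argument gives a mean squared error of at least $c\eta^4$, which is of order $\tau^{-8s/(d+4+4s)}$. ∎
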